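# THE RANGE OF MAXIMAL $L_p$-REGULARITY FOR CONVEX DESCENT BY VOLTERRA EQUATIONS OF ORDER BETWEEN ONE AND TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex, possibly singular, minimization problem with Lipschitz gradient is replaced by a system of Volterra equations with the Abel kernel of order $\gamma\in(1,2)$. We ask when the $L_p$ norm of the gradient along a perturbed trajectory is bounded by that of the perturbation, plus an initial term, with a constant independent of the function, the dimension and the time interval. For $1<p<\infty$ this is so if and only if $\gamma<1+\min(1/2,1/p)$. The bound holds although the trajectories themselves can be exponentially unstable for every $\gamma\in(1,2)$. In the same range we estimate the joint effect of the inherent, method and round-off errors on the gradient for an explicit scheme with a sufficiently small step. We also obtain strong solutions in Hilbert space for nonsmooth convex functionals with boundedly compact sublevel sets.

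**Key words.** Convex minimization, singular problems, Volterra integral equation, maximal regularity, total error.

**AMS subject classifications.** 45D05, 65K05, 65R20, 47J35

## 1. Introduction.

Let $f:R^n\to R$ be a convex function that attains its minimum, and let a point $x_*$ be sought with

$$f(x_*)=\min_{x\in R^n}f(x).\tag{1}$$

We write $|\cdot|$ and $(\cdot,\cdot)$ for the Euclidean norm and inner product, and suppose that

$$|\nabla f(x)-\nabla f(y)|\le L|x-y|,\qquad x,y\in R^n.\tag{2}$$

The minimum may be arbitrarily degenerate.

Zhuzhunashvili and Tvalodze [17] write the steepest descent as a system of Volterra equations, integrate it numerically, and stop when the gradient is small. Their error bounds contain the factor $e^{LT}$, where $T$ is the time of integration. They also propose Volterra equations with memory as methods of minimization. We study the basic equation of that kind,

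$$x=x_0+J\,(h-\nabla f(x)),\qquad Jv(t)=\frac1{\Gamma(\gamma)}\int_0^t(t-\tau)^{\gamma-1}v(\tau)\,d\tau,\quad t\in[0,T].\tag{3}$$

Here $1<\gamma<2$, and $h$ collects the errors; see, e.g., [8,11,12] for such equations. A mode of curvature $\lambda$ evolves on the time scale $\lambda^{-1/\gamma}$, so a larger order reduces the stiffness of a nearly singular problem.

By (2), equation (3) has a unique continuous solution for each integrable $h$. The stopping criterion concerns the residual $g(t)=\nabla f(x(t))$. For $1<p<\infty$ we therefore ask whether

$$\|g\|_{L_p(0,T)}\le C\Big(\|h\|_{L_p(0,T)}+L^{1-\frac1{\gamma p}}|x_0-x_*|\Big)\tag{4}$$

with $C$ depending only on $\gamma$ and $p$. This property is called maximal $L_p$-regularity. For quadratic $f$ it holds for all these $\gamma$ and $p$, by the linear theory [12,15].

We prove that (4) holds for all convex $f$ satisfying (2), in all dimensions, **if and only if**

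$$\gamma<1+\min\Big(\frac12,\frac1p\Big)\tag{5}$$

(Theorems 1 and 2). Two solutions of (3) can separate exponentially fast (Theorem 3), so the proof works with a single trajectory and compares its behaviour on different time scales. Sections 4 and 5 give applications.

## 2. Estimates for a Continuous Descent with Memory.

Throughout this section (5) holds and $x_*=0$. Put

$$\beta=\gamma-1,\qquad \kappa=\min(1/2,1/p),\qquad \kappa'=\max(1/2,1/p).$$

By (5) we can fix $s$ such that

$$\max\Big(\frac12+\beta-\kappa,\ \kappa'-\frac12\Big)<s<\frac12 .\tag{6}$$

Then $s>\beta$, and $d=2s-\beta$ lies in $(0,1)$. Positive constants $c,C$ depend only on $\gamma$ and $p$.

We use $\hat v(\omega)=\int e^{-i\omega t}v(t)\,dt$ and $\langle\omega\rangle=(1+\omega^2)^{1/2}$. A Fourier multiplier and its symbol are denoted by the same letter, and $\Theta_r$ has the symbol $\Theta(r\omega)$. Let $\|v\|_{[U]}=\|U\hat v\|_2$. For $U=\langle\omega\rangle^a$ this is the Sobolev norm, written $\|v\|_{(a)}$.

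The operator $D^\gamma$ has the symbol $(i\omega)^\gamma$. On bounded smooth functions with bounded derivatives,

$$D^\gamma x(t)=\frac1{\Gamma(-\gamma)}\int_0^\infty\frac{x(t-\sigma)-x(t)+\sigma x'(t)}{\sigma^{1+\gamma}}\,d\sigma .\tag{7}$$

If such an $x$ vanishes for $t\le0$, then $x=JD^\gamma x$.

For $G(t,r)\ge0$, where $t\in R$ and $r>0$, define

$$A_\lambda G(t)=\Big(\int_0^\infty\!\!\int_{|\tau-t|<\lambda r}G(\tau,r)^2\,\frac{d\tau\,dr}{r^2}\Big)^{1/2},\qquad SG(t)=\Big(\int_0^\infty G(t,r)^2\,\frac{dr}r\Big)^{1/2}.$$

We need two known facts. The first is Auscher's theorem on the change of angle [3]:

$$c\lambda^{\kappa}\|A_1G\|_p\le\|A_\lambda G\|_p\le C\lambda^{\kappa'}\|A_1G\|_p,\qquad\lambda\ge1.\tag{8}$$

The second is the area integral inequality [14]. For a fixed $\psi\in C_c^\infty(R\setminus\{0\})$ and $Z(t,r)=|\psi_rv(t)|$,

$$\|A_1Z\|_p\le C\|v\|_p .\tag{9}$$

It holds for functions with values in a Hilbert space, so its constant does not depend on $n$.

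Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\chi_a(t)=\chi(t/a)$ and $\eta=\chi_{20}$.

**Lemma 1.** *Let $-2\le a\le0$. Let $\Theta$ be a fixed symbol such that, for every $m\ge 0$, the function $|\omega^m\Theta^{(m)}(\omega)|$ is $O(|\omega|^{1/2})$ for $|\omega|\le1$ and $O(|\omega|^{-a-s})$ for $|\omega|\ge1$. For $v\in L_2\cap L_p$ put*

$$N(t,r)=\|\eta\,\Theta[v(t+r\,\cdot)]\|_{(a)} .$$

*Then $\|SN\|_p\le C\|v\|_p$.*

*Proof.* Take an even smooth $\psi\ge0$, supported in $1/2\le|\omega|\le2$, with $\sum_j\psi(2^{-j}\omega)=1$ for $\omega\ne0$. Let $Z$ be as in (9). Then $v(t+r\,\cdot)=\sum_jv_j$, where $v_j$ has frequencies of size $2^j$ and $|v_j(\tau)|=Z(t+r\tau,2^{-j}r)$.

The function $\Theta v_j$ is the convolution of $v_j$ with a kernel bounded by $C\theta_j2^j\langle2^j\tau\rangle^{-6}$. Here $\theta_j=2^{j/2}$ for $j\le0$ and $\theta_j=2^{-j(a+s)}$ for $j>0$. The Cauchy–Schwarz inequality gives

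$$\|\eta\,\Theta v_j\|_{(0)}\le C\theta_jN_j,\qquad N_j^2=\int|v_j(\tau)|^2\,\ell_j^{-1}\langle\tau/\ell_j\rangle^{-4}d\tau,\quad \ell_j=\max(1,2^{-j}).$$

Also, $\Theta v_j$ is the second derivative of a similar convolution whose kernel has the extra factor $4^{-j}$. Hence $\|\eta\,\Theta v_j\|_{(-2)}\le C4^{-j}\theta_jN_j$. Interpolating between the two bounds when $j>0$, we obtain

$$N\le C\sum_j\min(2^{j/2},2^{-js})\,N_j .$$

With $\lambda_j=\max(1,2^j)$, a change of variables shows that

$$(SN_j)^2\le C\lambda_j^{-1}\sum_{m\ge0}2^{-4m}(A_{2^m\lambda_j}Z)^2 .$$

By (8) and (9), $\|SN_j\|_p\le C\lambda_j^{\kappa'-1/2}\|v\|_p$. The sum over $j$ converges by (6). □

The next lemma supplies the weights with which the convexity inequalities will be added.

**Lemma 2.** *For $0<\varepsilon\le1/16$ there is a measure $\nu\ge0$ on $[-1,1]$ with*

$$\int|\sigma|\,d\nu<\infty,\qquad\int\sigma\,d\nu=0,\qquad\int\sigma^2d\nu\le C,$$

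*and with $d\nu\ge c\,\varepsilon^{-2-d}d\sigma$ on $|\sigma|\le16\varepsilon$, such that the operator*

$$Mv(t)=\int\big(v(t)-v(t-\sigma)\big)\,d\nu(\sigma)$$

*has the symbol*

$$M(\omega)=i\omega(-i\omega)^d\langle\varepsilon\omega\rangle^{-2d}+K(\omega),\qquad|K|+|K'|\le C.\tag{10}$$

*Proof.* For $z=i\omega$ we have the beta integrals

$$(1+z)^{-d}=\frac{\sin\pi d}{\pi}\int_1^\infty\frac{(a-1)^{-d}}{a+z}\,da,$$

$$\Big(\frac{-z}{1-z}\Big)^d=\frac{\sin\pi d}{\pi}\int_0^1\frac{-z}{q-z}\,q^{d-1}(1-q)^{-d}dq .$$

Thus $i\omega(-i\omega)^d\langle\omega\rangle^{-2d}$ is a positive mixture of the functions

$$\frac{\omega^2}{(a+i\omega)(q-i\omega)}=\int(1-e^{-i\omega\sigma})\,\frac{a^2e^{-a\sigma}1_{\sigma>0}+q^2e^{q\sigma}1_{\sigma<0}}{a+q}\,d\sigma .$$

Each density on the right has first moment $0$ and first absolute moment $2/(a+q)$. Their mixture $\nu_*$ therefore has a finite first absolute moment and first moment $0$. It is positive and monotone on each half-line. For $\sigma>0$ and $\sigma<0$, respectively, it is at most

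$$C\int_1^\infty a(a-1)^{-d}e^{-a\sigma}da,\qquad C\int_0^1q^{1+d}(1-q)^{-d}e^{-q|\sigma|}dq .$$

Both expressions are at most $C|\sigma|^{-2-d}$.

The density $\varepsilon^{-2-d}\nu_*(\sigma/\varepsilon)$ obeys the same bound and produces the first term in (10). Its part on $|\sigma|>1$ has mass and first absolute moment at most $C$. Remove this part, and restore the zero first moment by an atom of mass at most $C$ at $1$ or $-1$. The resulting measure is $\nu$. □

In Lemmas 3 and 4, $x$ is any function in $C_c^\infty(R;R^n)$, and

$$g=\nabla f(x),\qquad u=D^\gamma x,\qquad h=u+g .$$

Convexity enters through the inequality

$$B(t',t)=f(x(t'))-f(x(t))-\big(g(t),x(t')-x(t)\big)\ge0 .$$

We have $u=k*x''$ with $k(t)=t_+^{-\beta}/\Gamma(1-\beta)$. Split this into a recent and a remote part:

$$u=Px+w,\qquad Px=(\chi_{1/2}k)*x'',\qquad w=Qx .$$

The operator $P$ annihilates affine functions, and its kernel is supported in $[0,1]$. Its symbol is $\omega^2$ times an entire function. The function $(1-\chi_{1/2})k$ is smooth and its $m$-th derivative is $O(t^{-\beta-m})$. So $Q(\omega)$ and its derivatives decrease faster than any power at infinity. In particular,

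$$P=(i\omega)^\gamma-Q,\qquad|P|\le C\langle\omega\rangle^\gamma,\qquad|P'|\le C\langle\omega\rangle^\beta .\tag{11}$$

Introduce the four numbers

$$b=\Big(\int_{-8}^8\!\int_{-8}^8B(t',t)\,dt'dt\Big)^{1/2},\qquad G=\big(|x(1)-2x(0)+x(-1)|^2+b^2\big)^{1/2},$$

$$E=\|\eta x''\|_{(\gamma-s-2)}+\|\eta w'\|_{(0)},\qquad F=\|\eta h'\|_{(-1-s)} .$$

We write $b(t,r)$, $G(t,r)$, $E(t,r)$, $F(t,r)$ for the same numbers computed for the curve $r^{-\gamma}x(t+r\,\cdot)$ and the convex function $r^{-\gamma}f(r^\gamma\,\cdot)$. This substitution replaces $g,u,h$ by their values at $t+r\,\cdot$, and $L$ by $Lr^\gamma$. It also gives

$$b(t,r)^2=r^{-\gamma-2}\iint_{[t-8r,\,t+8r]^2}B .\tag{12}$$

**Lemma 3.** *For $0<\varepsilon\le1/16$,*

$$\int_{-1/2}^{1/2}G(\tau,\varepsilon)^2d\tau\le C\varepsilon^{2(s-\beta)}\big(E^2+b^2+\varepsilon^{-2d}F^2\big).\tag{13}$$

*Moreover,*

$$\max_{|\tau|\le1}|g(\tau)-g(0)|\le C(\sqrt L\,b+LE).\tag{14}$$

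*Proof. Step 1: localization.* There are an affine function $\ell$ and constant vectors $c_1,c_2$ such that

$$z=\chi_{10}(x-\ell),\qquad\tilde h=\chi_{10}(h-c_1),\qquad\tilde w=\chi_{10}(w-c_2)$$

satisfy

$$\|z\|_{(\gamma-s)}+\|\tilde w\|_{(1)}\le CE,\qquad\|\tilde h\|_{(-s)}\le CF.\tag{15}$$

Indeed, on $[-20,20]$ the function $h$ equals, up to a constant, the convolution of $\eta h'$ with $\chi_{60}1_{t>0}$. The Fourier transform of this kernel is $O(\langle\omega\rangle^{-1})$. The same applies to $w$. For $x$ use $\eta x''$ and the kernel $\chi_{60}t_+$, whose transform is $O(\langle\omega\rangle^{-2})$.

Let $\bar g$ be the mean of $g$ with the weight $\chi_4$. On $[-8,8]$ we have

$$g-\bar g=\tilde h-\tilde w-Pz-c_3,\qquad|c_3|\le C(E+F),\tag{16}$$

where $c_3$ is the corresponding mean of $\tilde h-\tilde w-Pz$.

*Step 2: convexity.* Let $\Phi(\xi)$ be the mean over $t$, with the weight $\chi_4$, of

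$$f(\xi)-f(x(t))-(g(t),\xi-x(t)).$$

Then $\Phi$ is convex and nonnegative, and $\nabla\Phi=\nabla f-\bar g$. The function $\varphi=\Phi(x)$ satisfies $\int_{-3}^3\varphi\le b^2$ and

$$\int B(t-\sigma,t)\,d\nu(\sigma)=\big(g(t)-\bar g,\,Mx(t)\big)-M\varphi(t).$$

Multiply by $\chi(t)^2$ and integrate. Call the resulting left-hand side $\mathcal B$; it is nonnegative. Since $M$ annihilates affine functions, $Mx=Mz$ on the support of $\chi$. By the moment conditions of Lemma 2, the adjoint of $M$ maps $\chi^2$ to a function bounded by $C$ and supported in $[-3,3]$. Therefore

$$\mathcal B\le\int\big(\chi(g-\bar g),\,\chi Mz\big)\,dt+Cb^2 .\tag{17}$$

*Step 3: commutators.* Put $y=\chi z$ and

$$U=\langle\omega\rangle^{s-\beta}\langle\varepsilon\omega\rangle^{-d},\qquad W=\langle\omega\rangle^\gamma U .$$

Since $\varepsilon\langle\omega\rangle\le\langle\varepsilon\omega\rangle\le\langle\omega\rangle$ and $d=2s-\beta$,

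$$\langle\omega\rangle^{-s}\le U\le\min\big(\varepsilon^{-d}\langle\omega\rangle^{-s},\ \langle\omega\rangle^{s-\beta}\big).\tag{18}$$

By (10), $|M|\le C\langle\omega\rangle^\gamma U^2$ and $|M'|\le C(\langle\omega\rangle^\beta U^2+1)$. Together with (11) and (18), this yields

$$U|P|+|M|/U\le CW,\qquad U|P'|+|M'|/U\le C\langle\omega\rangle^s .\tag{19}$$

The Fourier transform of the commutator $[P,\chi]z$ is

$$\frac1{2\pi}\int\big(P(\omega)-P(\omega')\big)\hat\chi(\omega-\omega')\hat z(\omega')\,d\omega' .$$

We have $U(\omega)/U(\omega')\le C\langle\omega-\omega'\rangle^2$ uniformly in $\varepsilon$. So (19) gives

$$U(\omega)|P(\omega)-P(\omega')|\le C\langle\omega-\omega'\rangle^4\langle\omega'\rangle^s .$$

The same holds with $1/U$ and $M$ in place of $U$ and $P$. By Young's inequality and (15),

$$\|[P,\chi]z\|_{[U]}+\|[M,\chi]z\|_{[1/U]}\le C\|z\|_{(s)}\le CE .$$

Using also (16) and (18), we can write

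$$\chi(g-\bar g)=-Py+y_1,\qquad\chi Mz=My+y_2,\tag{20}$$

where $\|y_1\|_{[U]}\le C(E+\varepsilon^{-d}F)$ and $\|y_2\|_{[1/U]}\le CE$.

*Step 4: coercivity.* For $\omega>0$, the product of the first term in (10) with $\overline{(i\omega)^\gamma}$ has argument $(1-d-\gamma)\pi/2=-\pi s$. Its modulus is $\omega^{2+2s}\langle\varepsilon\omega\rangle^{-2d}$. For $\omega<0$ we have the conjugate values. Since $s<1/2$, it follows from (10) and (11) that

$$\operatorname{Re}(M\bar P)\ge cW^2-C\langle\omega\rangle^\gamma .$$

As $\gamma/2\le\gamma-s$, Plancherel's theorem and (15) give

$$\int(Py,My)\,dt\ge c\|y\|_{[W]}^2-CE^2 .$$

Insert (20) into (17). By (19), $\|Py\|_{[U]}+\|My\|_{[1/U]}\le C\|y\|_{[W]}$, so the cross terms can be absorbed. We obtain

$$\mathcal B+\|y\|_{[W]}^2\le C\big(E^2+b^2+\varepsilon^{-2d}F^2\big).\tag{21}$$

*Step 5: the small scale.* On $[-1,1]$ we have $y=x-\ell$. Also $|2\cos\varepsilon\omega-2|\le C\varepsilon^{1+s}W(\omega)$. Hence

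$$\varepsilon^{-2\gamma}\int_{-1/2}^{1/2}|x(\tau+\varepsilon)-2x(\tau)+x(\tau-\varepsilon)|^2d\tau\le C\varepsilon^{2(s-\beta)}\|y\|_{[W]}^2 .$$

By (12), the inequality $B\ge0$, and the lower bound for $\nu$,

$$\int_{-1/2}^{1/2}b(\tau,\varepsilon)^2d\tau\le16\,\varepsilon^{-\gamma-1}\int_{-1}^1\int_{|\sigma|\le16\varepsilon}B(t-\sigma,t)\,d\sigma\,dt\le C\varepsilon^{d-\beta}\mathcal B .$$

Since $d-\beta=2(s-\beta)$, inequality (21) proves (13).

Finally, for $|\tau|\le1$ let $\xi$ be the mean of $x$ over $[\tau-1,\tau+1]$. Jensen's inequality gives $\Phi(\xi)\le b^2$. A nonnegative function with an $L$-Lipschitz gradient satisfies $|\nabla\Phi|^2\le2L\Phi$, so $|\nabla f(\xi)-\bar g|\le\sqrt{2L}\,b$. Further, $|x(\tau)-\xi|\le2\max|z|\le CE$, because $\gamma-s>1/2$. This proves (14). □

For $\Delta>0$, let $\Omega_\Delta(t)$ be the maximum of $|g(t)-g(t')|$ over those $t'\in[t-\Delta,t]$ at which $g$ is defined.

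**Lemma 4.** *If $L\Delta^\gamma<1$, then, with norms taken over $R$,*

$$\|g\|_p\le C\|h\|_p,\qquad\|\Omega_\Delta\|_p\le C\sqrt{L\Delta^\gamma}\,\|h\|_p .\tag{22}$$

*Proof.* Put $X=\|A_1G\|_p$. With a constant $C'$ depending on $x$ and $f$, we have $G(t,r)^2\le C'\min(r^{2-\gamma},r^{-2})$, and $G(t,r)=0$ for $|t|>C'+8r$. Thus $A_1G(t)=O(\langle t\rangle^{-1})$, and $X$ is finite.

We first show that

$$\|u\|_p+\|SE\|_p+\|Sb\|_p\le CX,\qquad\|SF\|_p\le C\|h\|_p .\tag{23}$$

The second difference occurring in $G(t,r)$ equals $\Lambda_ru(t)$, where $\Lambda=(2\cos\omega-2)(i\omega)^{-\gamma}$. Take $\psi$ from the proof of Lemma 1. The symbol $\Lambda$ has no zeros on its support, so $\Psi=\psi/\bar\Lambda$ is smooth. For $v\in L_2\cap L_{p/(p-1)}$,

$$\ln2\int(u,v)\,dt=\iint(\Lambda_ru,\Psi_rv)\,\frac{dt\,dr}r\le\frac12\int A_1G\cdot A_1|\Psi_rv|\,dt .$$

Hölder's inequality and (9), for the conjugate exponent, give $\|u\|_p\le CX$.

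Next, $x''$ and $w'$ are obtained from $u$ by the multipliers $(i\omega)^{2-\gamma}$ and $(i\omega)^{1-\gamma}Q$. These satisfy the hypothesis of Lemma 1 with $a=\gamma-s-2$ and $a=0$, respectively. So $\|SE\|_p\le C\|u\|_p$. The bound for $SF$ is Lemma 1 with $\Theta=i\omega$ and $a=-1-s$. By (12), $b(t,r)\le Cb(\tau,2r)$ for $|\tau-t|<2r$, whence $Sb\le CA_1G$. This proves (23).

In rescaled form, (13) reads

$$\frac1r\int_{|\tau-t|<r/2}G(\tau,\varepsilon r)^2d\tau\le C\varepsilon^{2(s-\beta)}\big(E^2+b^2+\varepsilon^{-2d}F^2\big)(t,r).$$

Integrate with respect to $dr/r$. The left-hand side becomes $\varepsilon\,(A_{1/(2\varepsilon)}G(t))^2$. Take square roots and $L_p$ norms. The lower bound in (8), together with (23), gives

$$\varepsilon^{1/2-\kappa}X\le C\varepsilon^{s-\beta}\big(X+\varepsilon^{-d}\|h\|_p\big).$$

By (6), $s-\beta>1/2-\kappa$. Choosing $\varepsilon$ small, depending only on $\gamma$ and $p$, we conclude that $X\le C\|h\|_p$. Since $g=h-u$, the first inequality in (22) follows.

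By (14), $\Omega_\Delta(t)\le C\sqrt{L\Delta^\gamma}\,(b+E)(t,r)$ for $\Delta\le r\le2\Delta$. Averaging over these $r$ gives $\Omega_\Delta\le C\sqrt{L\Delta^\gamma}\,(Sb+SE)$. The second inequality now follows from (23). □

**Theorem 1.** *Let $1<p<\infty$ and $1<\gamma<1+\min(1/2,1/p)$. Let $f$ be convex, satisfy (2), and have a minimizer $x_*$. Then the solution of (3) satisfies (4) for all $T>0$, $x_0\in R^n$ and $h\in L_p(0,T)$, with $C$ depending only on $\gamma$ and $p$. If $L\Delta^\gamma<1$, then $\|\Omega_\Delta\|_{L_p(0,T)}$ is at most $\sqrt{L\Delta^\gamma}$ times the right-hand side of (4).*

*Proof.* The space $C_c^\infty$ is dense in the Bessel potential space $H_p^\gamma(R)$. Convergence in $H_p^\gamma$ implies uniform convergence, and convergence of $D^\gamma x$ and $\nabla f(x)$ in $L_p$. Hence (22) holds for all $x\in H_p^\gamma(R)$. To apply it to (3) we must exclude growth at infinity.

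First let $x_0=0$. For $\mu>0$ and $0\le\lambda\le1$, consider on $[0,\infty)$ the equation

$$x=J\big(h-\mu x-\lambda\nabla f(x)\big).\tag{24}$$

Call $\lambda$ *good* if $x\in L_p(0,\infty)$ whenever $h\in L_p(0,\infty)$. For $\lambda=0$ the solution is the convolution of $h$ with the Mittag-Leffler kernel $t^{\gamma-1}E_{\gamma,\gamma}(-\mu t^\gamma)$. For $\gamma<2$ this kernel is $O(t^{-1-\gamma})$ at infinity, and its transform is $((i\omega)^\gamma+\mu)^{-1}$; see [11]. So $0$ is good.

Let $\lambda$ be good, and extend all functions by zero to $t<0$. Then $x$ is the convolution of the same kernel with $h-\lambda\nabla f(x)\in L_p$. By Mikhlin's theorem, $x\in H_p^\gamma$ and

$$D^\gamma x+\mu x+\lambda\nabla f(x)=h .$$

Thus (22) applies to the convex function $\lambda f+\mu|\cdot|^2/2$. Its gradient has norm at least $\mu|x|$, so $\mu\|x\|_p\le C\|h\|_p$. The solution on $[0,T]$ does not depend on later values of $h$. Hence this bound also holds with both norms taken over $(0,T)$.

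The solution for another parameter $\lambda'$ solves (24) with $h$ replaced by $h-(\lambda'-\lambda)\nabla f(x)$. Consequently,

$$\mu\|x\|_{L_p(0,T)}\le C\|h\|_p+CL|\lambda'-\lambda|\,\|x\|_{L_p(0,T)}$$

for every $T$. It follows that $\lambda'$ is good if $|\lambda'-\lambda|\le\mu/(2CL)$. After finitely many steps we reach $\lambda=1$.

So (22) holds for the solution corresponding to $f+\mu|\cdot|^2/2$, with $h$ extended by zero beyond $T$. As $\mu\to0$, these solutions converge uniformly on $[0,T]$, by Gronwall's inequality. This proves the theorem for $x_0=0$.

For general $x_0$, fix a smooth $\theta$ with values in $[0,1]$, equal to $0$ for $t\le-1$ and to $1$ for $t\ge0$. Put $v(t)=\theta(L^{1/\gamma}t)x_0$, and extend $x$ by $v$ to $t<0$. The extended function solves (3), started from $0$ at time $-L^{-1/\gamma}$, with the perturbation

$$h1_{t>0}+D^\gamma v+\nabla f(v)1_{t<0}.$$

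By (7), $D^\gamma\theta=O(\langle t\rangle^{-\gamma})$. So the last two terms have $L_p$ norm at most $CL^{1-1/(\gamma p)}|x_0|$, and the first case applies. □

## 3. Unimprovability of the Estimates.

The two restrictions in (5) have different causes. The first is a single collision with a wall. The second is a transfer of energy from one frequency to many others.

**Theorem 2.** *Let $1<p<\infty$ and $1+\min(1/2,1/p)\le\gamma<2$. Then (4) fails for every constant $C$ depending only on $\gamma$ and $p$, even when $x_0=x_*$. If $\gamma\ge1+1/p$, it fails already for $n=1$.*

*Proof.* Let $\gamma\ge1+1/p$. Take $f(x)=\frac L2\min(x,0)^2$, $x_0=0$ and $T=3$. Choose $y\in C_c^\infty$ that vanishes for $t\le0$, is nonnegative on $[0,2]$, and equals $2-t$ on $[1,3]$. Put $h=D^\gamma y$. The solution is $x_L=y-Jg_L$, and $g_L=0$ on $[0,2]$.

If (4) held, then $g_L$ would converge weakly in $L_p$ to some $g$ along a sequence $L\to\infty$. Then $x_L\to x=y-Jg$ pointwise and boundedly. Since $\min(x_L,0)=g_L/L\to0$ in $L_p$, we get $x\ge0$. But Hölder's inequality gives

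$$|Jg(t)|\le C(t-2)^{\gamma-1/p}\|g\|_{L_p(2,t)}=o(t-2),\qquad t\downarrow2 .$$

Hence $x(t)<0$ just after $t=2$, a contradiction.

Now let $\gamma\ge3/2$, so that $\beta=\gamma-1\ge1/2$. For $0<q<1$ write $(1-qz)^{-\beta}=\sum c_jz^j$, with $c_j=0$ for $j<0$. Put $a_j=c_{j+1}-2c_j+c_{j-1}$. Then $a_{-1}=1$, and

$$a_j=\frac{\sin\pi\beta}\pi\int_0^1(qv)^{j-1}(1-qv)^2v^{\beta-1}(1-v)^{-\beta}dv>0,\qquad j\ge1 .\tag{25}$$

Since $\sum a_j=0$, for $|z|=1$ we have

$$\sum_ja_j(1-z^j)=|1-z|^2(1-qz)^{-\beta}.\tag{26}$$

Regard the complex space $\ell_2$, indexed by $j=-1,1,2,\dots$, as a real Hilbert space. With $\vartheta=(1-\beta)\pi/2$, define two smooth periodic curves by

$$y_j(t)=\sqrt{a_j}\,|j|^{-\gamma/2}e^{ijt},\qquad g_j(t)=e^{-i\vartheta}\sqrt{a_j}\,|j|^{\gamma/2}e^{ijt}.$$

All components of $D^\gamma y+g$ with $j\ge1$ vanish, so $|D^\gamma y+g|\le2$. As $q\to1$, the numbers (25) tend to limits of order $j^{\beta-3}$. Since $\sum j^{2\beta-2}=\infty$, the constant $|g|^2=\sum_{j\ne0}a_j|j|^\gamma$ can be made arbitrarily large.

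The argument of (26) is at most $\beta\pi/2$ in absolute value. With $z=e^{i\sigma}$ we therefore have

$$\big(g(t),y(t)-y(t+\sigma)\big)=\operatorname{Re}\big[e^{i\vartheta}|1-z|^2(1-qz)^{-\beta}\big]\ge0 .$$

Thus $g(t)$ is an outer normal at $y(t)$ to the closed convex hull $\mathcal K$ of the curve $y$. The set $\mathcal K$ contains $0$, the mean of $y$. Put

$$f=\tfrac L2\operatorname{dist}(\cdot,\mathcal K)^2,\qquad x=y+g/L .$$

Then $f$ satisfies (2), $\nabla f(x)=g$, and $|D^\gamma x+g|\le3$ for large $L$.

Restrict $f$ to sufficiently many coordinates, and project $x$ onto them. By uniform convergence, we obtain a finite-dimensional convex function $f_1$ with minimizer $0$ and a trigonometric polynomial $x_1$ such that

$$|D^\gamma x_1+\nabla f_1(x_1)|\le4,\qquad|\nabla f_1(x_1)|\ge|g|-1 .$$

With $\theta$ as in the proof of Theorem 1, the curve $\theta(t-1)x_1(t)$ solves (3) from $x_0=0$. By (7), its perturbation is bounded and satisfies $|h(t)|\le4+O(t^{-\gamma})$. Letting $T\to\infty$ in (4) would give $|g|-1\le4C$, which is false for $q$ close to $1$. □

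For the ordinary steepest descent on a convex function, a perturbation moves the trajectory by at most its $L_1$ norm. No such bound survives for $\gamma>1$.

**Theorem 3.** *Let $1<\gamma<2$, $n=1$, $f(x)=x^4/12$ and $x_0=0$. There are a bounded smooth $h$, for which the solution of (3) is bounded on $[0,\infty)$, and a function $\phi\in C_c^\infty$ with the following property. The solutions $x^\lambda$ corresponding to $h+\lambda\phi$ satisfy*

$$\big|\partial_\lambda x^\lambda(m)\big|_{\lambda=0}\ge c\,16^m,\qquad m=1,2,\dots$$

Since the solution is bounded, $f$ may be changed far from the origin so as to satisfy (2).

*Proof.* Let $\ell=64^{-1/\beta}$. Take a smooth $\phi_0$ supported in $[0,\ell]$ such that $\phi=\phi_0^2$ has integral $1$. Put

$$y=J\sum_{m\ge0}(-16)^m\phi(\cdot-m).$$

For $t\in[m,m+\ell]$ and $m\ge1$, the term with index $m-1$ dominates:

$$\Gamma(\gamma)(-16)^{1-m}y(t)\ge(1-\ell)^\beta-16\ell^\beta-\sum_{j\ge2}16^{1-j}(j+1)>\frac14 .$$

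Define $x(t)=\phi_0(t-m)(16^m/|y(t)|)^{1/2}$ on these intervals, and $x=0$ elsewhere. On them, $16^{-m}y$ and each of its derivatives are bounded uniformly in $m$. So $x$ is bounded and smooth with bounded derivatives, and it solves (3) with the bounded function $h=D^\gamma x+x^3/3$.

By construction, $y=J(\phi-x^2y)$. This is the variational equation of (3), so $y=\partial_\lambda x^\lambda$ at $\lambda=0$. □

## 4. The Algorithm and Its Total Error.

We solve (3) by the explicit product rectangle rule with step $\Delta$:

$$x_m=x_0-\frac{\Delta^\gamma}{\Gamma(\gamma+1)}\sum_{j<m}\big[(m-j)^\gamma-(m-j-1)^\gamma\big]\tilde g_j+\xi_m,\qquad\tilde g_j=\nabla f(x_j)+\delta_j .\tag{27}$$

Here $\delta_j$ is the error in the gradient. The vector $\xi_m$ is the whole round-off error made in forming $x_m$ from the stored $\tilde g_j$, and $\xi_0=0$. Put $\rho_m=|\delta_m|+L|\xi_m|$.

**Theorem 4.** *Under the assumptions of Theorem 1 there are $c_0,C>0$, depending only on $\gamma$ and $p$, such that for $L\Delta^\gamma\le c_0$ and every $N\ge1$,*

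$$\Big(\frac1N\sum_{m<N}|\nabla f(x_m)|^p\Big)^{1/p}\le C\Big(\frac1N\sum_{m<N}\rho_m^p\Big)^{1/p}+\frac{CL|x_0-x_*|}{(L^{1/\gamma}\Delta N)^{1/p}} .\tag{28}$$

*Proof.* Let $T=N\Delta$ and $I_0=L^{1-1/(\gamma p)}|x_0-x_*|$. Let $\tilde g$ and $\rho$ be the step functions equal to $\tilde g_m$ and $\rho_m$ on $[m\Delta,(m+1)\Delta)$.

The function $x=x_0-J\tilde g$ solves (3) with $h=g-\tilde g$, and $x(m\Delta)=x_m-\xi_m$. On the $m$-th interval, both $|g-\nabla f(x_m)|$ and $|h|$ are at most $\Omega_\Delta+\rho_m$. By Theorem 1, with norms over $(0,T)$,

$$\|h\|_p\le\|\rho\|_p+C\sqrt{c_0}\,(\|h\|_p+I_0).$$

For small $c_0$ this gives $\|h\|_p\le2\|\rho\|_p+I_0$. Theorem 1 then bounds $\|g\|_p+\|\Omega_\Delta\|_p$ by $C(\|\rho\|_p+I_0)$. Dividing by $T^{1/p}$ proves (28). □

**Remark 1.** Suppose that $L\Delta^\gamma=c_0$ and $\rho_m\le\bar\rho$ for all $m$. By (28), the stopping criterion $|\tilde g_m|\le C_1\bar\rho$ is met within $1+(L|x_0-x_*|/\bar\rho)^p$ steps, where $C_1$ depends only on $\gamma$ and $p$. Suppose also that the singularity condition $|\nabla f(x)|\ge m_0|x-x_*|^\alpha$ of [17] holds for all $x$. Then the stopping point satisfies

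$$|x_m-x_*|\le\big((C_1+1)\bar\rho/m_0\big)^{1/\alpha}.$$

Thus the error level $\bar\rho$ needed for a pre-assigned accuracy does not depend on the time of integration. We do not claim that this number of steps is optimal.

## 5. A Connection with Nonlinear Volterra Equations in Hilbert Space.

Since the constant in (4) is independent of $n$ and $L$, both may tend to infinity.

**Theorem 5.** *Let $1<p<\infty$ and $1<\gamma<1+\min(1/2,1/p)$. Let $f$ be a proper convex lower semicontinuous functional on a separable Hilbert space $H$, and let the sets $\{x:f(x)\le a,\ |x|\le a\}$ be compact. Let $g_0\in\partial f(x_0)$ and $h\in L_p(0,T;H)$, where $T<\infty$. Then there is $g\in L_p(0,T;H)$ such that*

$$x=x_0+J(h-g),\qquad g(t)\in\partial f(x(t))\ \text{a.e.},\qquad\|g-g_0\|_p\le C\|h-g_0\|_p ,$$

*with $C$ depending only on $\gamma$ and $p$.*

*Proof.* After a translation and the subtraction of an affine function, we may assume $x_0=0$, $g_0=0$ and $f(0)=0$. The Moreau envelopes $f_\lambda$ have Lipschitz gradients, are minimal at $0$, and increase to $f$ as $\lambda\downarrow0$; see [4].

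Let $x_\lambda$ solve (3) for $f_\lambda$, and put $g_\lambda=\nabla f_\lambda(x_\lambda)$. The Galerkin approximations converge uniformly to $x_\lambda$ by Gronwall's inequality. Hence Theorem 1 gives $\|g_\lambda\|_p\le C\|h\|_p$. In particular, the $x_\lambda$ are uniformly bounded and equicontinuous.

The points $z_\lambda=x_\lambda-\lambda g_\lambda$ satisfy

$$0\le f(z_\lambda)\le f_\lambda(x_\lambda)\le(g_\lambda,x_\lambda).$$

By Jensen's inequality, their means over any fixed interval lie in a compact set for $\lambda\le1$. For short intervals containing $t$ and small $\lambda$, these means are close to $x_\lambda(t)$. By the Arzelà–Ascoli theorem, along a sequence $\lambda\to0$ we have $x_\lambda\to x$ uniformly and $g_\lambda\to g$ weakly in $L_p$. The equation and the estimate pass to the limit.

For $v\in H$ and $\lambda\le\lambda'$ we have

$$f(v)\ge f_{\lambda'}(x_\lambda)+(g_\lambda,v-x_\lambda).$$

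Average over an interval and let $\lambda\to0$. Shrink the interval to a Lebesgue point $t$ of $g$, and then let $\lambda'\to0$. This gives $g(t)\in\partial f(x(t))$. □

For example, let $\mathcal O\subset R^m$ be a bounded domain, $H=L_2(\mathcal O)$, and $q>\max(1,2m/(m+2))$. Take $f(u)=q^{-1}\int_{\mathcal O}|\nabla u|^q$ on $W_0^{1,q}(\mathcal O)$, and $f=+\infty$ elsewhere. In the range (5), for every $h\in L_p(0,T;H)$, the diffusion-wave equation

$$D_t^\gamma u-\operatorname{div}\big(|\nabla u|^{q-2}\nabla u\big)=h$$

with zero initial and boundary data has a solution for which both terms on the left belong to $L_p(0,T;H)$.

## 6. Concluding Remarks.

For $\gamma=1$ and $p=2$, maximal regularity of convex gradient flows is Brézis's theorem [4]; see also [2]. An $L_2$ theory for $\gamma<1$ is given in [1,9].

For $\gamma>1$, the closest work is Gripenberg's construction of solutions by $L_2$ energy estimates [7]; see also the discussion in [5]. The order $3/2$ already appears in that literature, and we claim no novelty for its role as a sufficient condition when $p=2$. We know of no earlier estimate for $\gamma>1$ and $p\ne2$ that is uniform over convex functions, nor of a determination of the range (5).

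Several tools are borrowed. Adding convexity inequalities with a nonnegative kernel is the multiplier method of Zames and Falb [16]. The product in Lemma 2 is a Wiener–Hopf factorization of the kind studied by Rogers [13]. The continuation argument in Theorem 1 follows Megretski and Rantzer [10]. Counterexamples built from a periodic orbit and the squared distance to its convex hull were used for the heavy-ball method in [6].

The step that gives $p\ne2$ is the local estimate (13), a decay estimate of Campanato type that includes the convexity defect $B$. Combined with (8), it produces exactly the exponent $\min(1/2,1/p)$.

Our results are confined to convex functions and Abel kernels. For $p<2$ and $3/2\le\gamma<1+1/p$, the counterexample requires growing dimension. We have not determined whether (4) holds there with a constant depending on $n$.
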